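# Overshoot of Delayed Laplacian-Gradient Resource Allocation: A Sharp Threshold and Polynomial Growth under Link Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

The resilient allocation algorithm of Doostmohammadian and Pequito keeps the total resource equal to the demand despite symmetric delays and link failures. We determine how far this all-time guarantee extends from the total to the individual agents. We assume smooth strictly convex costs, sector-bound node mappings, monotone Lipschitz link mappings, and delays of at most $\tau\ge1$ steps. Let $\alpha$ be the step-rate normalized by curvature, gain and weighted degree.

(1) Marginal costs stay in their initial range on all networks if and only if $\alpha\le\alpha_\tau:=\tau^\tau/(\tau+1)^{\tau+1}$. (2) For every larger $\alpha$, periodic link failures on bounded-degree trees amplify this range by a power of the number $n$ of agents. (3) For costs with a fixed bound on the condition number and $\alpha=(1+\varepsilon)\alpha_\tau$, the worst-case exponent is $\exp(-\gamma_\tau/\sqrt\varepsilon+O(\log(1/\varepsilon)))$ as $\varepsilon\downarrow0$, with an explicit $\gamma_\tau$. (4) For reliable links, identical quadratic costs, linear mappings and a common delay, we find the exact exponent throughout the stable range. It vanishes precisely when $\alpha\le1/(2\tau+1)$. Hence there is an interval of step-rates in which link failure leaves convergence intact but causes polynomial overshoot.

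**Highlights**

- The exact step-rate limit for keeping marginal costs in their initial range.
- Polynomial overshoot under link failure, with an exponent that vanishes to infinite order at this limit.
- The exact overshoot exponent of the linear algorithm over reliable links with a common delay.

## 1. Introduction

Distributed resource allocation (DRA) divides a fixed demand among networked agents at minimum total cost. In economic dispatch and CPU scheduling, the iterates may be applied to the plant while the algorithm is running. Their values then matter as much as their limit.

Doostmohammadian and Pequito [1], building on [2, 3], study a nonlinear Laplacian-gradient iteration that conserves the total resource under link failures and delays. Capacity limits of individual agents enter through penalty or barrier terms. Their later work [4, 5] also uses penalties, and [5] notes that the trade-off between constraint satisfaction and step size needs a sharper description. Other methods keep further constraints satisfied at every iteration [6, 7], but they are different algorithms and are analyzed without delays.

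A conserved sum does not stop the resource from accumulating at one agent. Without delay, a small step moves each marginal cost towards those of its neighbours, so their range cannot grow. In the delayed iteration, conservation is obtained by having each agent use its *own* outdated gradient too, and the agent can overshoot. Spectral stability conditions [8] leave open whether many small overshoots can compound across a large network.

The closest earlier results concern simpler systems. The number $\alpha_\tau$ is the classical non-oscillation limit of a scalar delay recursion [9], and non-oscillation is a known route to positivity of linear delay systems [10]. For a one-directional chain of vehicles, the product of gain and delay has critical values $1/e$ for oscillation and $1/2$ for amplification along the chain [11]. To our knowledge, the growth of the overshoot with the size of an undirected network has not been determined for this iteration, with or without failures.

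Our contributions are as follows.

(i) For $\alpha\le\alpha_\tau$ and monotone Lipschitz link mappings, marginal costs never leave their initial range. Barrier costs then enforce box constraints at all times (Theorem 1, Corollary 1). This adapts the classical positivity argument to the nonlinear iteration.

(ii) For every $\alpha>\alpha_\tau$, periodic failures produce polynomial overshoot (Theorem 2). Independent failures with any probability in $(0,1)$ also produce overshoot that is unbounded in $n$ (Corollary 2).

(iii) For strongly convex costs and $\alpha$ slightly above $\alpha_\tau$, we prove an upper bound valid for all failure and delay patterns. It matches (ii), including the constant $\gamma_\tau$ (Theorem 3). This is our main result. Positivity fails in this range, and we replace it by an $\ell^p$ inequality with exponentially large $p$.

(iv) For the linear iteration with reliable links and a common delay, we give the exact worst-case exponent (Theorem 4).

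Section 2 formulates the problem and Section 3 studies scalar delay recursions. Section 4 establishes the safe range of step-rates, and Section 5 analyzes the overshoot beyond it. Section 6 gives numerical values and Section 7 concludes.

## 2. The Overshoot Problem

The agents minimize $F(\mathbf x)=\sum_{i=1}^n f_i(x_i)$ subject to $\sum_i x_i=b$, starting from a feasible point. Write $\partial f_i(s)=f_i'(x_i(s))$. The iteration of [1] is

$$
x_i(k+1)=x_i(k)-\eta\sum_j\ \sum_{s\ge0:\ s+\tau_{ij}(s)=k}W_{ij}(s)\,g_n\big(g_l(\partial f_i(s))-g_l(\partial f_j(s))\big).\tag{1}
$$

A link that fails at time $s$ has $W_{ij}(s)=0$. No packets are sent before time $0$.

**Assumption 1.** The weights $W_{ij}(s)\ge0$ and delays $\tau_{ij}(s)\in\{0,\dots,\tau\}$ are symmetric in $i,j$, and $\sum_jW_{ij}(s)\le\Delta$. Each $f_i'$ is strictly increasing and $2u$-Lipschitz. The mapping $g_n$ is odd, with $0\le g_n(z)/z\le\mathcal K_n$. The mapping $g_l$ is non-decreasing and $\mathcal K_l$-Lipschitz.

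This covers clipping at nodes and links, and logarithmic quantization at nodes. For $g_l$ it asks more than the sector bound of [1]. Some such restriction is necessary: two agents placed close enough to a jump of $g_l$, on opposite sides, overshoot for any given $\eta$.

### 2.1. Problem Formulation

Define the normalized step-rate and two constants by

$$
\alpha=2u\eta\mathcal K_n\mathcal K_l\Delta,\qquad \alpha_\tau=\frac{\tau^\tau}{(\tau+1)^{\tau+1}},\qquad \gamma_\tau=\pi\sqrt{\frac{\tau(\tau+1)}2}\,\log\Big(1+\frac1\tau\Big).
$$

Let $h_i=f_i'/(2u)$, and let $q_i(k)=h_i(x_i(k))$ be the normalized marginal cost. Along any trajectory, (1) can be written as

$$
x_i(k)=x_i(0)+\sum_j\ \sum_{s\ge0:\ s+\tau_{ij}(s)<k}a_{ij}(s)\big(q_j(s)-q_i(s)\big),\tag{2}
$$

where $a_{ij}(s)=a_{ji}(s)\ge0$ and $\sum_ja_{ij}(s)\le\alpha$.

**Definition 1.** Let $[\bar q-r,\bar q+r]$, with $r>0$, be the smallest interval containing all $q_i(0)$. The *peak factor* of the trajectory is $\sup_{i,k}|q_i(k)-\bar q|/r$.

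The peak factor equals $1$ exactly when there is no overshoot. For identical quadratic costs, it also measures the excursion of the allocations $x_i$.

The costs have *condition number at most* $\chi$ if all difference quotients of all $h_i$ lie in $[1/\chi,1]$. Let $\Gamma_n(\alpha,\chi)$ be the supremum of the peak factor over such instances with at most $n$ agents that satisfy Assumption 1.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\tau$.

## 3. Preliminaries on Delay Recursions

This section estimates how negative a scalar delayed response can become. Section 3.1 gives a lower estimate for a constant delay. Section 3.2 gives an upper estimate for all delay patterns.

### 3.1. Constant Delay

For $0<\omega<\pi/(\tau+1)$, set

$$
R=\frac{\sin\tau\omega}{\sin(\tau+1)\omega},\qquad \alpha=R^{\tau+1}\frac{\sin\omega}{\sin\tau\omega},\qquad\zeta=Re^{\mathrm i\omega},\qquad\nu=\frac\pi\omega.\tag{3}
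$$

Comparing real and imaginary parts shows that $\zeta+\alpha\zeta^{-\tau}=1$. The expression for $\alpha$ tends to $\alpha_\tau$ and to $\infty$ at the two ends of the interval. Thus every $\alpha>\alpha_\tau$ has this form, and we take the smallest corresponding $\omega$.

For $\alpha=(1+\varepsilon)\alpha_\tau$ and $\varepsilon\downarrow0$, Taylor expansion gives $\varepsilon=\tau(\tau+1)\omega^2/2+O(\omega^4)$ and $R=\frac{\tau}{\tau+1}(1+O(\omega^2))$. Consequently,

$$
\nu\asymp\varepsilon^{-1/2},\qquad R^\nu\asymp e^{-\gamma_\tau/\sqrt\varepsilon}.\tag{4}
$$

For any real sequence $Y$, define

$$
J_Y(k)=\zeta^{-k}\Big(Y(k)-\alpha\sum_{r=1}^\tau\zeta^{-r}Y(k-\tau-1+r)\Big).
$$

The equation for $\zeta$ gives

$$
J_Y(k+1)-J_Y(k)=\zeta^{-k-1}\big(Y(k+1)-Y(k)+\alpha Y(k-\tau)\big).\tag{5}
$$

**Lemma 1.** *Let $d(k)=0$ for $k<0$, $d(0)=1$, and $d(k+1)=d(k)-\alpha d(k-\tau)$ for $k\ge0$. If $\alpha=(1+\varepsilon)\alpha_\tau$ with $\varepsilon>0$, then $d(N)=-\delta<0$ for some $\tau<N\le\lceil\nu\rceil$. For small $\varepsilon$, one can take $\delta\ge cR^\nu$.*

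*Proof.* By (5), $J_d(k)=J_d(0)=1$ for $k\ge0$. Multiply by $\zeta^k$ and take imaginary parts:

$$
R^k\sin\omega k=\alpha\sum_{r=1}^\tau R^{-r}\sin(\omega r)\,d(k-\tau-1+r).
$$

All coefficients on the right are positive. For $k=\lceil\nu\rceil+1$, we have $\omega k\in[\pi+\omega,\pi+2\omega)$, so the left side is negative. For small $\varepsilon$, it is at most $-c\omega R^\nu$, while the coefficients sum to $O(\omega)$. Finally, $N>\tau$ because $d(0)=\dots=d(\tau)=1$. ∎

### 3.2. Heterogeneous Delays

A *packet schedule* is a family of packets $e$, each with a sending time $s_e\in\mathbb Z$, an effect time $t_e\in\{s_e+1,\dots,s_e+\tau+1\}$, and a weight $a_e\ge0$. At each time, finitely many packets are sent, and their weights sum to exactly $\alpha$. Given inputs $w_e$, consider

$$
x(k)-x(k-1)=\sum_{e:\ t_e=k}a_e\big(w_e-x(s_e)\big).\tag{6}
$$

The Green function $G(k,t)$ equals $0$ for $k<t$ and $1$ for $k=t$. For $k>t$, it satisfies (6) with zero inputs.

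**Lemma 2.** *Let $0<\alpha\le1.05\,\alpha_\tau$ and $\rho=1-\alpha/10$. The following hold for every packet schedule.*

*(a) $|G(k,t)|\le2\rho^{k-t}$, and $G(k,t)\ge2/5$ for $0\le k-t\le\tau+1$.*

*(b) If $\alpha\le\alpha_\tau$, then $G\ge0$.*

*(c) If $\alpha=(1+\varepsilon)\alpha_\tau$ with $\varepsilon>0$ small, then $G\ge-C\nu^\tau R^\nu$.*

*Proof.* Take $t=0$ and write $G(k)=G(k,0)$. Define

$$
Y(k)=1-\alpha\sum_{s<k}G(s),\qquad\Pi(k)=\sum_{e:\ s_e<k<t_e}a_eG(s_e).
$$

For $k\ge0$, we have $G(k)=Y(k)+\Pi(k)$ and $Y(k+1)=(1-\alpha)Y(k)-\alpha\Pi(k)$. Only sending times in $[k-\tau,k-1]$ occur in $\Pi(k)$. The bound on $\alpha$ gives $\alpha\tau\le2/5$ and $\alpha(\tau+1)\le3/5$.

(a) Suppose that $N\ge0$, $|Y(N)|\le\beta$, and $|G(s)|\le2\beta$ for $N-\tau\le s<N$. Then

$$
|Y(k)|\le\beta\rho^{k-N},\qquad|G(k)|\le2\beta\rho^{k-N}\qquad(k\ge N).\tag{7}
$$

Indeed, the bounds at earlier times give $|\Pi(k)|\le2\alpha\tau\rho^{-\tau}\beta\rho^{k-N}\le0.9\,\beta\rho^{k-N}$, which closes the induction. Taking $N=0$ and $\beta=1$ proves the first claim. The second follows from $1-\alpha k\le G(k)\le1$, which holds by induction for $0\le k\le\tau+1$.

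For the remaining parts, let $N\le\infty$ be the first index with $Y(N)\le0$. By induction, $G(k)\ge Y(k)>0$ for $0\le k<N$. Hence $Y$ is non-increasing up to $N$, and $\Pi(k)\le Y(k-\tau)-Y(k)$ there. Thus, for all integers $k<N$,

$$
0\le G(k)\le Y(k-\tau),\qquad Y(k+1)-Y(k)+\alpha Y(k-\tau)\ge0.\tag{8}
$$

(b) Put $z_0=\tau/(\tau+1)$, so that $\alpha_\tau=z_0^\tau(1-z_0)$. The inequality $Y(k+1)\ge z_0Y(k)$ is clear for $k<0$. If it holds at all times before $k$, then (8) gives

$$
Y(k+1)\ge(1-\alpha z_0^{-\tau})Y(k)\ge z_0Y(k).
$$

Hence $N=\infty$ and $G\ge0$.

(c) We may assume $N<\infty$. We show that $Y$ must be exponentially small before it changes sign. Write $m=N+\tau-k$, and set

$$
m_0=\lfloor\nu\rfloor-1,\qquad I(k)=\operatorname{Im}\big(\zeta^{N+\tau}J_Y(k)\big).
$$

Since $Y(N)\le0$ and the earlier values of $Y$ are positive, $I(N)\le0$. By (5) and (8), $I(k+1)\ge I(k)$ whenever $\tau<m\le m_0$. Therefore $I(k)\le0$ for $\tau\le m\le m_0$. With $Z(k)=R^{-k}Y(k)$, this reads

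$$
\sin(\omega m)\,Z(k)\le\frac{\sin\omega}{\sin\tau\omega}\sum_{r=1}^\tau\sin\big(\omega(m-r)\big)\,Z(k-\tau-1+r).
$$

Since $\sin(y)/y$ decreases on $(0,\pi]$,

$$
\frac{\sin\omega(m-r)}{\sin\omega m}=\frac{\sin\omega(\nu-m+r)}{\sin\omega(\nu-m)}\le1+\frac{\tau}{m_0+1-m}.
$$

It follows that

$$
Z(k)\le(1+C\omega^2)\Big(1+\frac\tau{m_0+1-m}\Big)\max_{k-\tau\le j<k}Z(j).
$$

This recursion starts at $k_0=N+\tau-m_0$. For $j<k_0$ we have $Z(j)\le R^{-k_0}$, because $Y\le1$ and $R<1$. Also $\prod_{i=1}^{m_0}(1+\tau/i)\le\nu^\tau$, and $(1+C\omega^2)^\nu$ is bounded. Thus $Z(k)\le C\nu^\tau R^{-k_0}$ for all $k\le N$. In particular,

$$
\beta:=Y(N-2\tau)\le C\nu^\tau R^\nu.
$$

By (8), $0\le G(s)\le\beta$ for $N-\tau\le s<N$, and $-\beta\le Y(N)\le0$. Now (7) gives $|G(k)|\le2\beta$ for $k\ge N$, while $G\ge0$ before $N$. ∎

## 4. All-Time Box Feasibility

We first prove a dissipation inequality for one agent and sum it over the network. It gives the safe range of step-rates here, and the upper bound on the overshoot in Section 5.2.

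### 4.1. A Dissipation Inequality

For a convex $C^1$ function $\Phi$, let $B_\Phi(v,w)=\Phi(v)-\Phi(w)-\Phi'(w)(v-w)$. Call $\Phi$ *$Q$-regular* if some function $\psi$ satisfies

$$
(\psi(v)-\psi(w))^2\le B_\Phi(v,w)\le Q\,(\psi(v)-\psi(w))^2\qquad\text{for all }v,w.
$$

Call $\Phi$ *admissible* in either of two cases:

- $\alpha\le\alpha_\tau$;
- $\alpha=(1+\varepsilon)\alpha_\tau$ with $\varepsilon>0$ small, and $\Phi$ is $Q$-regular with $Q\nu^{\tau+3}R^\nu\le c_0$.

The constant $c_0=c_0(\tau)>0$ is fixed in the next proof.

**Lemma 3.** *Let $x$ satisfy (6) on $\mathbb Z$ and be constant on $k\le0$ and on $k\ge K$. Suppose that $w_e=x(s_e)$ whenever $s_e\notin[0,K)$. Then every admissible $\Phi$ satisfies*

$$
\Phi(x(K))-\Phi(x(0))\le\sum_ea_e\big(\Phi(w_e)-\Phi(x(s_e))\big).
$$

*Proof.* For bounded inputs, $\sum_ea_eG(k,t_e)w_e$ is a bounded solution of (6), by Lemma 2(a). It is the only one. Indeed, from any time $t$ onwards, a bounded homogeneous solution is a combination of $G(\cdot,t),\dots,G(\cdot,t+\tau)$ with bounded coefficients, and we may let $t\to-\infty$. In particular,

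$$
x(k)=\sum_ea_eG(k,t_e)w_e,\qquad1=\sum_ea_eG(k,t_e).
$$

Let $\Lambda$ be the bounded solution with inputs $\Phi(w_e)$. The two identities imply

$$
\Lambda(k)-\Phi(x(k))=\sum_ea_eG(k,t_e)B_\Phi(w_e,x(k)).
$$

Let $S$ be the sum of this expression over $k$. It converges absolutely, since nonzero terms have $k>0$ and $s_e<K$.

We have $\Lambda(k)=\Phi(x(0))$ for $k\le0$, and $\Lambda(k)\to\Phi(x(K))$ geometrically as $k\to\infty$. Summing (6) for $\Lambda$ therefore gives

$$
\Phi(x(K))-\Phi(x(0))=\sum_ea_e\big(\Phi(w_e)-\Phi(x(s_e))\big)-\alpha S.
$$

It remains to show that $S\ge0$. For $\alpha\le\alpha_\tau$, this follows from Lemma 2(b).

In the second case, put $U_e=\psi(w_e)$, $X(k)=\psi(x(k))$, and

$$
\mathcal D=\sum_ea_e\Big[\big(U_e-X(s_e+\tau+1)\big)^2+\big(U_e-X(s_e+\tau+2)\big)^2\Big].
$$

By Lemma 2(a), the terms of $S$ with $k-s_e\in\{\tau+1,\tau+2\}$ contribute at least $2\mathcal D/5$.

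The weights at each sending time sum to $\alpha$, so $\alpha\sum_k(X(k+1)-X(k))^2\le2\mathcal D$. Telescoping and the Cauchy–Schwarz inequality then give, for every $m\ge1$,

$$
\sum_ea_e\big(U_e-X(s_e+m)\big)^2\le\big(2+4(m-\tau-1)^2\big)\mathcal D.
$$

By Lemma 2(a) and (c), the negative terms of $S$ have total magnitude at most

$$
Q\mathcal D\sum_{m\ge1}\min\{C\nu^\tau R^\nu,\,2\rho^{m-\tau-1}\}\big(2+4(m-\tau-1)^2\big)\le C'Q\nu^{\tau+3}R^\nu\mathcal D.
$$

For the last step, split the sum at a sufficiently large constant multiple of $\nu$. The choice $c_0=2/(5C')$ gives $S\ge0$. ∎

**Lemma 4.** *Let Assumption 1 hold, let $\varphi$ be convex and $C^1$, and let $\Phi_i'=\varphi'\circ h_i$. If every $\Phi_i$ is admissible, then for all $K\ge0$,*

$$
\sum_i\Phi_i(x_i(K))\le\sum_i\Phi_i(x_i(0)).
$$

*Proof.* In (2), set $a_{ij}(s)=0$ whenever $s+\tau_{ij}(s)\ge K$. This preserves symmetry and the trajectory up to time $K$, and it freezes the state afterwards. Extend the state to negative times by its initial value.

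Agent $i$ then satisfies (6). Its packet $e=(j,s)$ has weight $a_{ij}(s)$, effect time $s+\tau_{ij}(s)+1$, and input

$$
w_e=x_i(s)+q_j(s)-q_i(s).
$$

At each $s\in\mathbb Z$, add a dummy packet with input $x_i(s)$ to bring the total weight to $\alpha$. Dummy packets contribute nothing to (6) or to the sum in Lemma 3.

Since $h_i$ is $1$-Lipschitz and $\varphi'$ is non-decreasing, for either sign of $q_j(s)-q_i(s)$ we have

$$
\Phi_i(w_e)-\Phi_i(x_i(s))=\int_0^{q_j(s)-q_i(s)}\varphi'\big(h_i(x_i(s)+t)\big)\,dt\le\varphi(q_j(s))-\varphi(q_i(s)).
$$

Apply Lemma 3 to each agent and add. The right-hand sides cancel because $a_{ij}=a_{ji}$. ∎

### 4.2. The Safe Step-Rate

**Theorem 1.** *Under Assumption 1, if $\alpha\le\alpha_\tau$, then for all $i$ and $k$,*

$$
\min_j\partial f_j(0)\le\partial f_i(k)\le\max_j\partial f_j(0).
$$

*Proof.* Let $\varphi(q)$ be the squared distance from $q$ to $[\min_jq_j(0),\max_jq_j(0)]$. Normalize $\Phi_i$ by $\Phi_i(x_i(0))=0$. Then $\Phi_i(x)\ge0$, with equality exactly when $h_i(x)$ lies in that interval. Lemma 4 gives $\Phi_i(x_i(k))=0$. ∎

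**Corollary 1.** *Let each $f_i$ be a $C^2$ barrier cost on $(m_i,M_i)$, with $f_i''>0$ and $|f_i'|\to\infty$ at both ends, and let $x_i(0)\in(m_i,M_i)$. Let $X_i$ be the compact interval on which $f_i'$ lies in the initial range of marginal costs. Put $2u=\max_i\max_{X_i}f_i''$. If the rest of Assumption 1 holds and $\alpha\le\alpha_\tau$, then every iterate satisfies the demand constraint and all box constraints.*

*Proof.* Extend each $f_i|_{X_i}$ quadratically to $\mathbb R$. By Theorem 1, the resulting trajectory stays in $\prod_iX_i$. It therefore coincides with the original trajectory. The sum is conserved by (2). ∎

**Remark 1.** Theorem 1 permits $\eta=1/(2eu\mathcal K_n\mathcal K_l\Delta(\tau+1))$. Compare this with the bound of [1, Theorem 3], which involves the connectivity window $T$ and the extreme nonzero Laplacian eigenvalues $\lambda_{2T},\lambda_{nT}$. With the same gain constants and $\Delta\le\lambda_{nT}$, the ratio of the two step-rates is at least

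$$
\frac1{2e}\,\frac{\lambda_{nT}}{\lambda_{2T}}\,\frac{T+\tau+1}{\tau+1}.
$$

We do not rely on that theorem. For two agents and $\tau\ge2$, it allows $2u\eta\lambda_{nT}$ to approach $2/(\tau+1)$, which lies outside the stability region (10) below.

### 4.3. Convergence

Convergence persists beyond the safe range, since $\alpha_\tau<1/(2\tau+1)$. The following argument is standard in asynchronous optimization [12, 13].

**Proposition 1.** *In addition to Assumption 1, suppose that an optimizer exists, $g_l$ is strictly increasing, and $g_n(z)/z\ge\kappa_n>0$. Suppose also that the nonzero weights are bounded away from zero, and that the union of any $T+1$ consecutive graphs is connected. If $\alpha<1/(2\tau+1)$, then (1) converges to the optimizer.*

*Proof.* Let $\mathbf y(k)$ be the feasible state obtained by applying every transfer sent before time $k$. Let $E(k)=\sum_{i<j}a_{ij}(k)(q_i(k)-q_j(k))^2$, with $E(k)=0$ for $k<0$. By Cauchy–Schwarz, any subset of the transfers sent at time $k$ changes the state by at most $\sqrt{2\alpha E(k)}$ in Euclidean norm. Smoothness gives

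$$
\frac{F(\mathbf y(k+1))-F(\mathbf y(k))}{2u}\le-E(k)+\alpha E(k)+\alpha\sum_{r=1}^\tau\big(E(k)+E(k-r)\big).
$$

Summing shows that $\sum_kE(k)<\infty$ and that $\mathbf y$ stays in a compact sublevel set. Thus $\mathbf x$ is bounded and its increments tend to zero.

Since $E(k)\to0$, the differences $q_i(k)-q_j(k)$ over working links tend to zero. Uniform connectivity extends this to all pairs. Every limit point is feasible and has equal marginal costs, so it is the optimizer. ∎

## 5. Overshoot Analysis

We now take $\alpha>\alpha_\tau$. Section 5.1 constructs failure patterns that compound the overshoot. Section 5.2 shows that they are essentially the worst ones near the threshold. Section 5.3 treats reliable links.

### 5.1. Lower Bound under Link Failure

**Theorem 2.** *Let $\alpha=(1+\varepsilon)\alpha_\tau$ with $\varepsilon>0$. There are $D\ge2$, $N$ and $\theta>0$, depending only on $\alpha$ and $\tau$, with the following property.*

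*On a complete $D$-ary tree with $n>1$ nodes and equal weights $\Delta/(D+1)$, take $f_i(x)=ux^2$, identity mappings, and all delays equal to $\tau$. Start the leaves at $1$ and all other agents at $0$. Under a failure pattern of period $2N$, in which every link works in every period, the root reaches at least $(n/2)^\theta$.*

*For small $\varepsilon$, one has $\theta\ge c\sqrt\varepsilon\,e^{-\gamma_\tau/\sqrt\varepsilon}$.*

*Proof.* Take $N$ and $\delta$ from Lemma 1, and set $D=\lceil3/\delta\rceil+1$. Here $q_i=x_i$, and every working link has $a_{ij}=\alpha/(D+1)$.

Give the leaves height $0$ and the root height $H$. A link has level $\ell$ if it joins heights $\ell-1$ and $\ell$. Divide time into phases $\ell=1,2,\dots$ of length $N$. During the first $N-\tau$ steps of phase $\ell$, exactly the links whose level has the parity of $\ell$ work. During the last $\tau$ steps, no link works. In each phase, the working links form disjoint stars, and all packets take effect by the end of the phase.

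Consider a star whose centre starts the phase at $0$ and whose $D$ children start at $v$. After $k\le N$ steps, the difference between a child and the centre is $vd(k)$. Conservation of the sum gives

$$
x_{\rm centre}=v\,\frac{D(1-d(k))}{D+1},\qquad x_{\rm child}=v\,\frac{D+d(k)}{D+1}.\tag{9}
$$

The centre therefore ends the phase at $D^\theta v$, where $\theta$ is defined by

$$
D^\theta=\frac{D(1+\delta)}{D+1}\ge1+\frac2{D+1}.
$$

By induction, after phase $\ell\le H$ all agents of height $\ell$ have value $D^{\theta\ell}$, and all higher agents are still at $0$. Since $n\le2D^H$, the root reaches at least $(n/2)^\theta$.

For small $\varepsilon$, Lemma 1 gives $D\le CR^{-\nu}$. Hence $\theta\ge cR^\nu/\nu$, and (4) completes the proof. ∎

Thus the constant in Theorem 1 cannot be increased. For $\alpha<1/(2\tau+1)$, these trajectories nevertheless converge, by Proposition 1.

**Corollary 2 (Random link failure).** *In Theorem 2, let each link instead fail independently at each step with a fixed probability $p_l\in(0,1)$. With probability tending to $1$ as $n\to\infty$, some agent reaches $c'(\log n/\log\log n)^\theta$, where $c'>0$ depends on $\alpha,\tau,p_l$.*

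*Proof.* Consider a subtree of height $m$. Its root reaches $D^{\theta m}$ if, for the first $mN$ steps, its links follow the above pattern and the link to its parent fails. This event has probability at least $\min\{p_l,1-p_l\}^{2mND^m}$.

Choose the largest $m$ for which this bound is at least $n^{-1/2}$. Then $D^m$ has order $\log n/\log\log n$. There are at least $n/(2D^m)$ such subtrees, and their events are independent. ∎

**Remark 2.** The quadratic penalty of [1] does not remove the effect. Suppose $\alpha\le1$, and use a penalty weight $\sigma\in(0,u)$. Give each non-leaf the box $[-1,0]$ and cost $(u-\sigma)x^2$. Give each leaf the box $[1,2]$ and cost $(u-\sigma)(x-1)^2+2ux$. The penalized marginal cost is $2ux$ for non-leaves with $x\ge0$ and for leaves with $x\le1$.

Run the construction with $N$ equal to the first time at which $d$ is negative. Then $-1\le d\le1$ during a phase, so the agents in (9) stay in these regions. From a box-feasible start, the root exceeds its capacity by a power of $n$. At the penalized optimum, no violation exceeds $1$.

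### 5.2. A Matching Upper Bound

**Theorem 3.** *Fix $\tau\ge1$ and $\chi\ge1$. For $\alpha=(1+\varepsilon)\alpha_\tau$ with $0<\varepsilon\le\varepsilon_0(\tau,\chi)$,*

$$
c\,\varepsilon^{1/2}e^{-\gamma_\tau/\sqrt\varepsilon}\le\liminf_{n\to\infty}\frac{\log\Gamma_n(\alpha,\chi)}{\log n}\le\limsup_{n\to\infty}\frac{\log\Gamma_n(\alpha,\chi)}{\log n}\le C\chi\,\varepsilon^{-(\tau+3)/2}e^{-\gamma_\tau/\sqrt\varepsilon}.
$$

*Moreover, if $\theta_+$ denotes the right-hand side, then $\Gamma_n(\alpha,\chi)\le(\chi n)^{\theta_+}$ for every $n\ge2$.*

*Proof.* The lower bound follows from Theorem 2, applied to the largest tree with at most $n$ nodes.

For the upper bound, subtract $\bar q$ from every $h_i$. This leaves (2) unchanged. Let $p\ge2$, $\varphi(q)=|q|^p/p$, and $\psi(q)=|q|^{p/2}\operatorname{sgn}q$. We use the Stroock–Varopoulos type inequalities

$$
\frac1{2p}\big(\psi(v)-\psi(w)\big)^2\le B_\varphi(v,w)\le2\big(\psi(v)-\psi(w)\big)^2.
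$$

To check them, note that $B_\varphi(v,w)\le(v-w)(\varphi'(v)-\varphi'(w))$. For $v,w\ge0$, they follow from the arithmetic–geometric mean inequalities

$$
pvw^{p-1}\le(p-2)w^p+2(vw)^{p/2},\qquad2(vw)^{p/2}\le vw^{p-1}+v^{p-1}w.
$$

The case $v,w\le0$ is symmetric. For opposite signs, put $s=|v|^p+|w|^p$. Then $s/p\le B_\varphi(v,w)\le2s$ and $s\le(\psi(v)-\psi(w))^2\le2s$.

Let $\Phi_i'=\varphi'\circ h_i$, with $\Phi_i$ vanishing at the zero of $h_i$. The substitution $q=h_i(x)$ gives

$$
B_\varphi(h_i(v),h_i(w))\le B_{\Phi_i}(v,w)\le\chi B_\varphi(h_i(v),h_i(w)).
$$

Hence $\Phi_i$ is $4p\chi$-regular, and $\varphi\circ h_i\le\Phi_i\le\chi\,\varphi\circ h_i$.

Choose $p=c_0/(4\chi\nu^{\tau+3}R^\nu)$, which is at least $2$ for small $\varepsilon$. Every $\Phi_i$ is then admissible, and Lemma 4 yields

$$
\sum_i|q_i(k)|^p\le\chi\sum_i|q_i(0)|^p\le\chi nr^p.
$$

The peak factor is thus at most $(\chi n)^{1/p}$. By (4), $1/p\le\theta_+$. ∎

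### 5.3. The Exact Exponent over Reliable Links

To isolate the role of failures, keep the costs, mappings and delays of Theorem 2, and let the weights be arbitrary but constant in time. The iteration becomes

$$
\mathbf q(k+1)=\mathbf q(k)-A\,\mathbf q(k-\tau),\qquad A=\alpha(I-P),
$$

where $P$ is any symmetric stochastic matrix and $\mathbf q(k)=0$ for $k<0$.

Write $\mathbf q(k)=\Psi(k)\mathbf q(0)$. Since $\Psi(k)$ fixes constant vectors, the worst peak factor on at most $n$ agents is

$$
\Gamma_n^{\rm rel}(\alpha)=\sup_{P,k}\|\Psi(k)\|_{\infty\to\infty}.
$$

Put $\mu(z)=z^\tau(1-z)$. We use two published facts. First [14], all solutions of $\mu(z)=\mu_0$ lie in the open unit disc if and only if $\mu_0$ belongs to

$$
\mathcal S=\Big\{\varrho e^{\mathrm i\phi}:\ |\phi|<\frac\pi2,\quad0<\varrho<2\sin\frac{\pi/2-|\phi|}{2\tau+1}\Big\}.\tag{10}
$$

The open set $\mathcal S$ is convex, because its polar radius is a positive concave function of $\phi$. By (10), the iteration converges on all connected networks exactly when $\alpha<\sin(\pi/(4\tau+2))$.

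Second [15], suppose that an operator $\mathcal T$ on a complex Banach space satisfies $\|(z-\mathcal T)^{-1}\|\le C_1/|z-1|$ for all $|z|>1$. Then $\sup_k\|\mathcal T^k\|$ is bounded in terms of $C_1$ alone.

For $0<\vartheta\le1/2$, define the compact set

$$
\mathcal E_\vartheta=\Big\{\frac{\cosh((1-2\vartheta)t+\mathrm i\xi)}{\cosh t}:\ t\ge0,\ \xi\in\mathbb R\Big\}.
$$

It is a union of ellipses, one for each $t$. These ellipses are familiar from the $\ell^{1/\vartheta}$ spectra of regular trees [16]. Set

$$
\theta_{\rm rel}(\alpha)=\sup\Big(\{0\}\cup\big\{\vartheta\in(0,\tfrac12):\ \alpha(1-\mathcal E_\vartheta)\not\subset\overline{\mathcal S}\big\}\Big).
$$

**Theorem 4.** *For $0<\alpha<\sin(\pi/(4\tau+2))$, one has $\Gamma_n^{\rm rel}(\alpha)=n^{\theta_{\rm rel}(\alpha)+o(1)}$. Moreover, $\theta_{\rm rel}(\alpha)=0$ if and only if $\alpha\le1/(2\tau+1)$.*

*Proof.* Write $\sigma=1-2\vartheta$. In this proof, constants may also depend on $\alpha$ and on the chosen parameters, but not on $n$ or $P$.

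*Upper bound.* Take $\vartheta\in(\theta_{\rm rel},1/2)$ or $\vartheta=1/2$, and put $p=1/\vartheta$. Let $\mathcal C$ be the convex hull of $\alpha(1-\mathcal E_\vartheta)$.

We first check that $\mathcal C\subset\mathcal S\cup\{0\}$. For $t=0$ or $\vartheta=1/2$, the points lie in $[0,2\alpha]\subset\mathcal S\cup\{0\}$. Otherwise, each ellipse lies strictly inside the ellipse with the same $t$ and a parameter in $(\theta_{\rm rel},\vartheta)$. The image of that larger ellipse lies in $\overline{\mathcal S}$, and convexity gives the claim.

Next, $\mathcal C$ lies in a sector $|\operatorname{Im}w|\le C\operatorname{Re}w$. Indeed, $\sinh\sigma t\le\sigma\sinh t$, so for $C\ge\sigma/\sqrt{1-\sigma^2}$,

$$
\sinh(\sigma t)|\sin\xi|+C\cosh(\sigma t)\cos\xi\le\sqrt{C^2+(1+C^2)\sinh^2\sigma t}\le C\cosh t.
$$

We now use a two-point reduction of the kind used for symmetric Markov semigroups [17]. For $v\in\mathbb C^n$ with $\|v\|_p=1$, put $v_i^*=\bar v_i|v_i|^{p-2}$. Then

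$$
\sum_iv_i^*(Pv)_i=\sum_{i,j}\frac{P_{ij}(|v_i|^p+|v_j|^p)}2\cdot\frac{v_i^*v_j+v_j^*v_i}{|v_i|^p+|v_j|^p},
$$

where pairs with $v_i=v_j=0$ are omitted. The first factors sum to $1$. The second factors lie in $\mathcal E_\vartheta$: write $v_i/v_j=e^{2t/p-\mathrm i\xi}$, and note that the factor is $0$ if one entry vanishes. Hölder's inequality therefore gives

$$
\|(A-w)v\|_p\ge\operatorname{dist}(w,\mathcal C)\,\|v\|_p\qquad(w\in\mathbb C).
$$

For $|z|\ge1$ and $z\ne1$, the point $\mu(z)$ lies outside $\mathcal S\cup\{0\}$. Near $z=1$, we have $\mu(z)=(1-z)(1+O(|1-z|))$ and $\operatorname{Re}(1-z)\le|1-z|^2/2$. The sector bound and compactness give $\operatorname{dist}(\mu(z),\mathcal C)\ge c|z-1|$ on bounded subsets of $\{|z|\ge1\}$.

Consider the companion operator $\mathcal T(v_0,\dots,v_\tau)=(v_0-Av_\tau,v_0,\dots,v_{\tau-1})$ on $\ell^p$. For $z$ in a bounded set, eliminating $v_0,\dots,v_{\tau-1}$ from $(z-\mathcal T)v=y$ gives $\|(A-\mu(z))v_\tau\|_p\le C\|y\|_p$. Hence $\|(z-\mathcal T)^{-1}\|\le C/|z-1|$ for such $z$ with $|z|>1$. For large $|z|$, the same bound follows from the Neumann series. By [15], $\|\Psi(k)\|_{p\to p}\le C$, and so $\Gamma_n^{\rm rel}\le Cn^\vartheta$.

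*Lower bound.* Suppose that $\mu_0=\alpha(1-Z)\notin\overline{\mathcal S}$, where $Z=\cosh(\sigma t+\mathrm i\xi)/\cosh t$. Necessarily $t>0$. Put $D=e^{2t}$.

Form layers $j=0,\dots,H$ of sizes $n_j=\lceil D^j\rceil$. Between each node of layer $j$ and each node of layer $j+1$, set the entry of $P$ equal to $D^{j+1}/((D+1)n_jn_{j+1})$. The total weights from a node to the next and previous layers are

$$
b_j^+=\frac{D^{j+1}}{(D+1)n_j},\qquad b_j^-=\frac{D^j}{(D+1)n_j}\quad(j\ge1),\qquad b_0^-=0.
$$

They sum to at most $1$, so the diagonal can be filled to make $P$ stochastic. Define a sequence, independent of $H$, by $v_0=1$ and

$$
b_j^+(v_{j+1}-v_j)+b_j^-(v_{j-1}-v_j)=(Z-1)v_j\qquad(j\ge0).
$$

The transfer matrices of this recursion converge to a matrix with eigenvalues $e^{-t\pm(\sigma t+\mathrm i\xi)}$. Therefore $\limsup_j|v_j|^{1/j}\le D^{-\vartheta}$.

Assign the value $v_j$ to every node of layer $j$. Then $\|v\|_\infty\ge1$, and $(A-\mu_0)v$ vanishes except on the last layer. Thus

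$$
\|(A-\mu_0)v\|_\infty\le D^{-\vartheta H+o(H)}.
$$

By (10), $\mu_0=\mu(z)$ for some $|z|\ge1$. We may assume $|z|>1$, because a small change of $z$, and hence of $Z$, changes the above decay rate arbitrarily little. The generating function of the iteration is

$$
z^\tau(A-\mu(z))^{-1}=\sum_{k\ge0}\Psi(k)z^{-k-1}.
$$

It follows that $\sup_k\|\Psi(k)\|_{\infty\to\infty}\ge D^{\vartheta H-o(H)}$, up to that arbitrarily small loss in $\vartheta$. The network has $O(D^H)$ nodes, which proves the lower bound.

*Vanishing of the exponent.* Every $\mathcal E_\vartheta$ lies in the closed unit disc. Every point of the unit circle is approached by letting $t\to\infty$ and $\vartheta t\to0$. Thus $\theta_{\rm rel}=0$ exactly when the disc $|w-\alpha|\le\alpha$ lies in $\overline{\mathcal S}$. In polar coordinates, this condition is

$$
\alpha\sin y\le\sin\frac y{2\tau+1}\qquad(0\le y\le\pi/2).
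$$

It holds for $\alpha\le1/(2\tau+1)$ by concavity of the sine. For larger $\alpha$, it fails near $y=0$. ∎

## 6. Numerical Illustration

Table 1 lists the critical step-rates. Between its first two columns of values, the worst peak factor of the linear iteration with a common delay is $n^{o(1)}$ over reliable links and a positive power of $n$ under link failure.

**Table 1.** Critical values of $\alpha$.

| $\tau$ | No overshoot up to | Reliable links: exponent zero up to | Reliable links: stable below |
|---|---|---|---|
| 1 | 0.250 | 0.333 | 0.500 |
| 2 | 0.148 | 0.200 | 0.309 |
| 4 | 0.082 | 0.111 | 0.174 |
| large | $\sim1/(e\tau)$ | $\sim1/(2\tau)$ | $\sim\pi/(4\tau)$ |

The construction of Theorem 2 can be followed by hand. For $\tau=1$ and $\alpha=0.3$, the values $d(0),\dots,d(8)$ are

$$
1,\quad1,\quad0.7,\quad0.4,\quad0.19,\quad0.07,\quad0.013,\quad-0.008,\quad-0.0119.
$$

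Taking $N=8$ gives $D=254$, a gain of about $1.0079$ per level, and $\theta\approx0.0014$. This exponent is small. Theorem 3 shows that, close to the threshold, it is small for every network and every pattern of failures and delays.

## 7. Conclusions

For the iteration of [1] with monotone Lipschitz link mappings, $\alpha_\tau$ is the exact limit for keeping all marginal costs in their initial range. Above this limit, link failure rules out any bound on the overshoot that is independent of the network size. For costs of bounded condition number, the growth exponent vanishes like $e^{-\gamma_\tau/\sqrt\varepsilon}$, up to powers of $\varepsilon$. For the linear iteration with reliable links and a common delay, polynomial growth begins only above $1/(2\tau+1)$.

We have not determined the exact exponent under link failure away from the threshold, or the true growth rate under independent failures.
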